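\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{On the Number of Hybridizations Identifiable\\ under a Quartet Pseudolikelihood Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic networks describe histories in which species both split and exchange genes. Pseudolikelihood methods estimate them from the concordance factors of four-taxon subsets. Sol\'is-Lemus, Coen and An\'e studied which hybridizations of a level-1 network these data detect, and which numerical parameters they determine. We ask how many hybridizations such guarantees can cover when the level is unrestricted. We consider binary networks on $n$ taxa under the network multispecies coalescent, with exact concordance factors, one individual per taxon, positive finite branch lengths and inheritance probabilities in $(0,1)$. For $n\ge 11$ we construct networks with more than $\binom{n-7}{4}$ hybridizations in which, at every parameter value, each hybridization is detectable and all inheritance probabilities and internal tree edge lengths are uniquely determined. With more than $\binom n4$ hybridizations, these parameters cannot be finitely identifiable on any set of positive measure. The limit is therefore asymptotically one hybridization per four-taxon subset. If hybridizations are added one at a time, and each only has to be detectable when it is added, the limit is asymptotically two per four-taxon subset.
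\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
A phylogenetic tree records how ancestral species split into the species alive today. When separate lineages also exchange genes, the history is a network, and each exchange is represented by a hybrid node. Different genes then have different trees, both because they take different routes through the network and because of incomplete lineage sorting. The pseudolikelihood method SNaQ \cite{SA16} summarizes the gene trees by their concordance factors (CFs), the frequencies of the three unrooted trees on each set of four taxa. Whatever the method can learn about a network must be visible in these numbers.

Sol\'is-Lemus, Coen and An\'e \cite{SCA20} ask two questions about a given hybridization. Is it \emph{detectable}, in the sense that the network without it can never produce the same CFs? Are its numerical parameters \emph{finitely identifiable}, in the sense that only finitely many values fit the CFs? They treat level-1 networks, whose cycles are disjoint and can be examined one at a time. They leave open the broader classes, in which hybridizations interact.

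A level-1 network without 2-cycles on $n$ taxa has fewer than $n$ hybridizations, whereas the CFs have $2\binom n4$ free coordinates. Counting thus leaves a great deal of room. It does not say whether any network can use that room, or whether one can do so without exceptional parameter values.

\medskip
\noindent\textbf{Main findings.}
We show that almost all of the room can be used. We construct networks with $\binom n4-O(n^3)$ hybridizations, each of them detectable (Theorem~\ref{thm:top}). Their inheritance probabilities and internal tree edge lengths, which are all the parameters that enter their CFs, are uniquely determined (Theorem~\ref{thm:par}). Both statements hold with one individual per taxon, for all positive finite branch lengths and all inheritance probabilities in $(0,1)$. On 30 taxa, for example, the networks have 9333 hybridizations. In no binary network with more than $\binom n4$ hybridizations are the same parameters finitely identifiable on a set of positive measure (Theorem~\ref{thm:upper}). For detection one step at a time the answer doubles: the longest sequence of detectable additions has length $2\binom n4-O(n^3)$ (Theorem~\ref{thm:chain}).

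\medskip
\noindent\textbf{Comparison to \cite{SCA20} and later work.}
Identifiability of level-1 topologies and parameters from CFs is treated in \cite{Banos19,ABGR24}. Allman, An\'e, Ba\~nos and Rhodes \cite{AABR25} identify topologies and internal tree edge lengths in a class of galled tree-child networks of any level. In all these classes the number of hybridizations is at most linear in $n$. Our results reach the order $n^4$, with the optimal leading constant. The networks have long stacks of hybrid nodes, a feature that identifiability results have repeatedly had to exclude (see the review \cite{SL26}). The upper bounds are dimension arguments, and the main work is in the constructions.

\section{Topology identifiability: how many hybridizations are detectable}
\label{sec:top}

A \emph{network} is a rooted binary phylogenetic network on $n\ge4$ taxa. The root has two children, a tree node has one parent and two children, and a hybrid node has two parent edges (the hybrid edges) and one child. Parallel edges are allowed. Each edge has a length $t$ in coalescent units. The two edges into a hybrid node have inheritance probabilities $\gamma$ and $1-\gamma$. We write $h$ for the number of hybrid nodes, or hybridizations. Gene trees follow the network multispecies coalescent \cite{YDN12}, and $CF_{ab|cd}$ is the probability that a gene tree displays the quartet $ab|cd$. Each CF is a polynomial in the variables $\gamma$ and $e^{-t}$. We make two assumptions.

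\begin{itemize}
\item[(A1)] All branch lengths lie in $(0,\infty)$ and all inheritance probabilities lie in $(0,1)$.
\item[(A2)] One individual is sampled from each taxon.
\end{itemize}

Assumption A1 is also made in \cite{SCA20}. We relax A2 in Section~\ref{sec:multi}. Let $\M(\N)$ be the set of CF vectors that a network $\N$ can produce under A1--A2. The three CFs of four taxa sum to one, so $\M(\N)$ lies in an affine space of dimension $2\binom n4$.

To \emph{delete} a hybrid edge, we remove it, remove the nodes that are no longer ancestral to a taxon, suppress the nodes with one parent and one child, and remove the root as long as it has only one outgoing edge.

\begin{definition}[Detectability]
A hybridization of $\N$ is \textbf{detectable} if $\M(\N)\cap\M(\N')=\emptyset$ whenever $\N'$ is obtained by deleting one of its two hybrid edges.
\end{definition}

This is the notion of \cite{SCA20}, required here for both hybrid edges and not only for the minor one. All parameters of $\N'$ are free to differ from those of $\N$.

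In our networks, island populations split off from a mainland population and later receive pulses of gene flow from it. A word lists these events from the oldest to the most recent.

\begin{definition}[Mainland network]
Let $\omega=\omega_1\cdots\omega_L$ be a word that uses every letter of an alphabet $\A$. The \textbf{mainland network} $\N(\omega)$ has taxa $\A\cup\{o,o',r,r'\}$. It contains a directed path $v_0,v_1,\dots,v_{L+1}$, called the mainland. The root has children $o$ and $v_0$, the leaf $o'$ is a child of $v_0$, and $r,r'$ are the children of $v_{L+1}$. For each letter $a$, occurring at indices $i_1<\dots<i_k$, there is a directed path $v_{i_1},g_2,\dots,g_k,a$ through $k-1$ new hybrid nodes, and an edge from $v_{i_j}$ to $g_j$ for $2\le j\le k$.
\end{definition}

Thus $n=|\A|+4$ and $h=L-|\A|$. See Figure~\ref{fig:mainland}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
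\node (root) at (-1.5,0) {root};
\foreach \i in {0,...,5} {\node (v\i) at (1.4*\i,0) {$v_{\i}$};}
\node (o) at (-0.7,1.3) {$o$};
\node (op) at (0.8,-1.3) {$o'$};
\node (r) at (8.4,0.45) {$r$};
\node (rp) at (8.4,-0.45) {$r'$};
\node[circle,fill,inner sep=1.7pt] (ga) at (4.2,1.3) {};
\node[circle,fill,inner sep=1.7pt] (gb) at (5.6,-1.3) {};
\node (a) at (8.4,1.3) {$a$};
\node (b) at (8.4,-1.3) {$b$};
\foreach \p/\q in {root/o,root/v0,v0/op,v0/v1,v1/v2,v2/v3,v3/v4,v4/v5,v5/r,v5/rp,v1/ga,v2/gb,ga/a,gb/b}
  {\draw[->] (\p)--(\q);}
\draw[->,dashed] (v3)--(ga);
\draw[->,dashed] (v4)--(gb);
\end{tikzpicture}
\caption{The mainland network $\N(abab)$. Dots are hybrid nodes, and dashed edges are pulses of gene flow.}
\label{fig:mainland}
\end{figure}

\begin{definition}[Nested words]
\label{def:nested}
Let $n\ge11$, $m=n-9$ and $\A=\{1,\dots,m\}\cup\{e_1,e_2,e_3,f_1,f_2\}$. For all $1\le x<y<z\le m$, choose a word $C_{xyz}$ on $\{z+1,\dots,m\}$, possibly empty, with no repeated letter. Put
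\begin{align*}
\mathrm{block}(x,y,z)&=z\,y\,C_{xyz},\\
\mathrm{row}(x,y)&=y\,f_1f_2\;\mathrm{block}(x,y,m)\,\mathrm{block}(x,y,m-1)\cdots\mathrm{block}(x,y,y+1),\\
\mathrm{segment}(x)&=x\,e_1e_2e_3\;\mathrm{row}(x,m)\,\mathrm{row}(x,m-1)\cdots\mathrm{row}(x,x+1).
\end{align*}
Here $\mathrm{row}(x,m)$ has no blocks and $\mathrm{segment}(m)$ has no rows. The word
\[
\omega=\mathrm{segment}(m)\,\mathrm{segment}(m-1)\cdots\mathrm{segment}(1)
\]
is a \textbf{nested word}, and $\F_n$ is the family of the networks $\N(\omega)$ with $\omega$ nested. The word and its network are \textbf{full} if each $C_{xyz}$ uses all of $z+1,\dots,m$.
\end{definition}

We call $x\,e_1e_2e_3$ and $y\,f_1f_2$ the \emph{headers} of the segment and of the row. For $m=4$, with $E=e_1e_2e_3$, $F=f_1f_2$ and the blocks in parentheses, the full word is
\[
4E\qquad 3E\;4F\qquad 2E\;4F\;3F\,(43)\qquad 1E\;4F\;3F\,(43)\;2F\,(42)(324).
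\]
A full network has a pulse for each quadruple $x<y<z<w$, namely the letter $w$ in $C_{xyz}$.

\begin{framed}
\begin{theorem}
\label{thm:top}
Let $n\ge11$ and assume A1--A2.
\begin{itemize}
\item Every hybridization of every network in $\F_n$ is \textbf{detectable}.
\item The networks of two different nested words never produce the same CFs.
\item A full network in $\F_n$ has $\binom{n-7}{4}+(n-8)^2-6$ hybridizations. There are $n^{(1-o(1))\binom n4}$ full networks.
\end{itemize}
\end{theorem}
\end{framed}

We prove Theorem~\ref{thm:top} in Section~\ref{sec:proof13}. Its second part says that, within $\F_n$, the CFs reveal which pulses took place and in which order.

\subsection{Adding one hybridization at a time}

In practice the number of hybridizations is often chosen by adding them until the fit stops improving. This suggests a weaker requirement, under which a hybridization only has to be detectable at the moment it is added.

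\begin{definition}
A \textbf{detectable chain} of length $k$ is a sequence of networks $\N_0,\dots,\N_k$ on the same taxa such that, for $1\le i\le k$, the network $\N_{i-1}$ is obtained from $\N_i$ by deleting a hybrid edge and $\M(\N_{i-1})\cap\M(\N_i)=\emptyset$.
\end{definition}

\begin{framed}
\begin{theorem}
\label{thm:chain}
Assume A1--A2.
\begin{itemize}
\item Every detectable chain on $n$ taxa has length at most $2\binom n4$.
\item For $n\ge11$ there is a detectable chain of length at least $2\binom{n-8}{4}$ in which $\N_i$ has exactly $i$ hybridizations.
\end{itemize}
\end{theorem}
\end{framed}

We prove Theorem~\ref{thm:chain} in Section~\ref{sec:proof2}.

\section{Numerical parameters: unique and finite identifiability}

An \emph{internal tree edge} is an edge that ends at a tree node (so not at a leaf) and does not start at the root. Let $\theta(\N)$ consist of the $h$ inheritance probabilities and the lengths of the internal tree edges. In a mainland network, the internal tree edges are the edges of the mainland. By Lemma~\ref{lem:cf}, no other length enters its CFs.

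\begin{definition}
Fix a network $\N$ and a value of all its numerical parameters. Consider all parameter values on $\N$ that satisfy A1 and give the same CFs. We say that $\theta(\N)$ is \textbf{finitely identifiable} at the fixed value if it takes finitely many values among these, and \textbf{uniquely identifiable} if it takes only one.
\end{definition}

\begin{framed}
\begin{theorem}
\label{thm:par}
Let $n\ge11$ and $\N\in\F_n$. Under A1--A2, $\theta(\N)$ is \textbf{uniquely identifiable} at every parameter value.
\end{theorem}
\end{framed}

Theorem~\ref{thm:par} is proved together with Theorem~\ref{thm:top}. A pulse brings two parameters, its time and its strength, and a four-taxon subset brings two equations. The proof recovers the pulse $w$ of $C_{xyz}$ from the two equations of $\{x,y,z,w\}$, once the later blocks have been removed. The nine auxiliary taxa serve to cancel the effect of the earlier pulses, which are still unknown at that point.

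No network does substantially better, even if much less is asked of it.

\begin{framed}
\begin{theorem}
\label{thm:upper}
Assume A1--A2, and let $\N$ be any network with $n$ taxa and $h$ hybridizations. If $\theta(\N)$ is \textbf{finitely identifiable} on a set of parameter values of positive measure, then
\[
h\le\binom n4-\frac{n-4}{2}.
\]
\end{theorem}
\end{framed}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:proof4}. By Theorems~\ref{thm:top}, \ref{thm:par} and~\ref{thm:upper}, the largest possible $h$ is $\binom n4-O(n^3)$. This is so whether one asks for finite identifiability of $\theta(\N)$ on a set of positive measure, or for unique identifiability everywhere together with detectability of every hybridization.

\subsection{Several individuals per taxon}
\label{sec:multi}

More individuals do not change these asymptotic answers. The constructions remain valid, since the extra individuals can be ignored. Individuals of one taxon are exchangeable. Hence samples of types $aabc$ and $aabb$ each give one free CF value, and samples of types $aaab$ and $aaaa$ give none. The proofs of the upper bounds then apply with the dimension $2\binom n4$ replaced by $2\binom n4+3\binom n3+\binom n2$. The two limits are still $\binom n4+O(n^3)$ and $2\binom n4+O(n^3)$.

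\section{Discussion}

\noindent\textbf{Main findings.}
Under A1--A2, the two guarantees studied in \cite{SCA20} can hold with asymptotically one hybridization per four-taxon subset, and finite identifiability of $\theta(\N)$ fails almost everywhere beyond that. Stepwise detection can continue twice as long. In particular, neither overlapping cycles nor stacked hybrid nodes are in themselves an obstacle to detection, or to the unique recovery of $\theta(\N)$.

\medskip
\noindent\textbf{Limitations and future work.}
Our networks are extremal examples, and the results concern exact CFs. In a full network some pulses carry only an $O(n^{-3})$ share of the ancestry of their taxon. We make no claim that realistic numbers of genes suffice. Topologies are distinguished within $\F_n$ and from the networks obtained by deleting hybrid edges, but not among all networks. Some restriction is needed, because a single lineage cannot reveal how a stack of hybrid nodes is resolved \cite{PS15}.

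Several questions remain open. We have not determined the terms of order $n^3$. Theorem~\ref{thm:chain} bounds chains, and it does not bound the size of a single network in which all hybridizations are detectable but $\theta(\N)$ is not finitely identifiable. It would also be interesting to know whether quintet CFs \cite{Cummings26} can identify order $n^5$ hybridizations.

\medskip
\noindent\textbf{Comparison to \cite{RBXA} and \cite{Brits26}.}
The closest earlier result on repeated gene flow into one taxon is negative. Rhodes, Ba\~nos, Xu and An\'e \cite[Section~7.2]{RBXA} give five-taxon networks in which one taxon draws ancestry from many points on two pendant edges, and yet the CFs are those of a single hybridization. Like them, we describe a taxon by the probabilities of its points of attachment, which is a case of the multi-labelled tree representation in \cite{YDN12}. Nested words avoid their collapse by interleaving the pulses of different taxa. Identifiability at every parameter value was obtained by Brits, Holtgrefe, van Iersel and Martin \cite{Brits26} for level-1 topologies, up to redirecting triangles, under several substitution models.

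Two further ideas come from elsewhere. The sums $M$, $P$ and $R$ below are discrete iterated integrals, and erasing the last letter of a word follows the pattern of Chen's identity \cite{Chen57}. The nesting in Definition~\ref{def:nested} resembles that of the extremal words for piecewise testable languages, in which each letter creates a new short subsequence \cite{MT17}. No result of those two papers is used.

\section{Proofs}

We first fix notation. A \emph{weighted word} is a word $\omega_1\cdots\omega_L$ on $\A$, in which some letters may be missing, together with positions $1<u_1<\dots<u_L$, an endpoint $\rho>1$ beyond all the positions, and weights $\pi_i\ge0$. Define the measures
\[
\nu_a=\sum_{i:\,\omega_i=a}\pi_i\delta_{u_i}\quad(a\in\A),\qquad
\nu_o=\nu_{o'}=\delta_1,\qquad \nu_r=\nu_{r'}=\delta_\rho ,
\]
and let $\lambda_a$ be the total mass of $\nu_a$. Write $\vee$ for maximum and $\wedge$ for minimum, and put
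\[
\varphi(p,q)=(1-p/q)_+,\qquad
\kappa(pq|su)=\varphi(p\vee q,s\wedge u)+\varphi(s\vee u,p\wedge q),
\]
\[
K_{ab|cd}=\int\kappa(pq|su)\,d\nu_a(p)\,d\nu_b(q)\,d\nu_c(s)\,d\nu_d(u).
\]
Two weighted words are \emph{equivalent} if they have the same masses $\lambda_a$ and the same differences $K_{ab|cd}-K_{ac|bd}$ for all distinct $a,b,c,d\in\A\cup\{o,o',r,r'\}$. Inserting or erasing letters of weight zero changes none of these quantities. By Lemma~\ref{lem:cf}, the parameters of a mainland network give its word positive weights, and equal CFs give equivalent weighted words. When two weighted words are being compared, we say that a quantity \emph{agrees} if it has the same value for both.

Let $\sigma(u)=(1/u,1,u)\in\mathbb R^3$. The Vandermonde formula gives
\begin{equation}
\label{eq:det}
\det\big(\sigma(p),\sigma(q),\sigma(s)\big)=\frac{(q-p)(s-p)(s-q)}{pqs}>0\qquad(0<p<q<s).
\end{equation}
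The \emph{vector} of the $i$th letter is $\xi_i=\pi_i\sigma(u_i)$. A nonzero vector determines its weight and its position. For distinct letters $a,b,c$, put
\[
M_a=\sum_{\omega_i=a}\xi_i,\qquad
P_{ab}=\sum_{\substack{i<j\\ \omega_i\omega_j=ab}}\xi_i\times\xi_j,\qquad
R_{abc}=\sum_{\substack{i<j<k\\ \omega_i\omega_j\omega_k=abc}}\det(\xi_i,\xi_j,\xi_k).
\]
For a factor (a run of consecutive letters) $U$ of the word, $\lambda_a(U)$, $M_a(U)$, $P_{ab}(U)$ and $R_{abc}(U)$ are the same sums with all indices in $U$. The lemmas cited below are proved in Section~\ref{sec:aux}, independently of the theorems.

\subsection{Proof of Theorems \ref{thm:top} and \ref{thm:par}: detectability and unique identifiability}
\label{sec:proof13}

Both theorems rest on the following statement.

\medskip
\noindent\textbf{Claim.} \emph{Suppose that two weighted nested words are equivalent, and that all weights of the first are positive. Then $\rho$ and all the measures $\nu_a$ agree.}

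\begin{proof}[Proof of the claim]
The endpoint $\rho$ agrees by Lemma~\ref{lem:moments}. Cut each word into \emph{pieces}, namely its segment headers, row headers and blocks. The two words have the same sequence of pieces, apart from the choices of the $C_{xyz}$, and no piece repeats a letter.

Suppose that the prefixes formed by the first $j$ pieces are equivalent. This holds when $j$ is the total number of pieces. We show that every letter has the same vector in the two $j$th pieces, where an absent letter is given the zero vector.

Let the $j$th piece belong to $\mathrm{segment}(x)$. Each prefix has the form $V\,x\,e_1e_2e_3\,U$, with the header of that segment displayed. All numerical letters of $V$ and $U$ exceed $x$, and $U$ contains no $e_i$. By Lemma~\ref{lem:segment}, the vectors of this header agree, and so do all $M_a(U)$, $P_{ab}(U)$ and $R_{abc}(U)$. This settles the case in which the piece is the segment header.

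Otherwise the piece belongs to some $\mathrm{row}(x,y)$, and $U=V_0\,y\,f_1f_2\,W$ with the header of that row displayed. All numerical letters of $V_0$ exceed $y$, and $W$ contains no $f_i$. By Lemma~\ref{lem:row}(a), the vectors of this header agree. This settles the case of a row header.

It remains to treat $\mathrm{block}(x,y,z)$. Then $W=W_0\,z\,y\,C$, where the letters of $W_0$ equal $y$ or exceed $z$, and the letters of $C$ exceed $z$. Apply Lemma~\ref{lem:row}(b) with $B$ empty. The vectors $\zeta$ and $\chi$ of the displayed $z$ and $y$ agree, and so does $\mu=M_y(U)-\chi$. Moreover, for each $w>z$ the numbers
\[
\det\big(\mu,\zeta,M_w(C)\big)\quad\text{and}\quad\det\big(\zeta,\chi,M_w(C)\big)
\]
agree. In the first word, $\mu$ is a nonempty sum of nonzero vectors of letters that precede the displayed $z$. So $\det(\mu,\zeta,\chi)>0$ by \eqref{eq:det}, and the two numbers determine $M_w(C)$ modulo $\mathbb R\zeta$. In each word, $M_w(C)$ is zero or is the vector of a single letter after $z$. By Lemma~\ref{lem:conic}(b), it agrees.

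Now erase the letters of weight zero from the $j$th pieces. The remaining letters have the same positions and weights in both, and we erase them from right to left by Lemma~\ref{lem:erase}. Hence the prefixes formed by the first $j-1$ pieces are equivalent. Downward induction on $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Two parameter values on $\N\in\F_n$ with the same CFs give equivalent weighted words with positive weights. By the claim, they have the same positions, weights and endpoint. These determine $\theta(\N)$ by Lemma~\ref{lem:cf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
Let $\omega$ be nested, and let $g_j$ be a hybrid node of $\N(\omega)$ on the path to the taxon $a$. Deleting the edge from $v_{i_j}$ to $g_j$ gives the mainland network of $\omega$ with the $j$th occurrence of $a$ erased. Deleting the other edge into $g_j$ erases the first $j-1$ occurrences instead. Suppose that either network had the same CFs as $\N(\omega)$ for some parameter values. Reinsert the erased letters with weight zero, at any positions in the correct order. We obtain two equivalent weightings of $\omega$. The first is positive, and in the second $\nu_a$ has fewer atoms. This contradicts the claim, so the hybridization is detectable.

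When all weights are positive, the measures $\nu_a$ determine the word. So the claim also proves the second statement.

A full word has length $L=4m+3\binom m2+2\binom m3+\binom m4$, and $|\A|=m+5$. Since $\binom{m+2}{4}=\binom m4+2\binom m3+\binom m2$, we get
\[
h=L-|\A|=\binom{m+2}{4}+(m+1)^2-6,
\]
which is the stated value. There are $\prod_{x<y<z}(m-z)!$ full words, and their networks are distinct by the second statement. For $0\le k\le m$ we have $k\log m-m\le\log k!\le k\log m$, the first inequality because $m^k/k!\le e^m$. The logarithm of the product is therefore $\binom m4\log m-O(m^4)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}: detectable chains}
\label{sec:proof2}

\begin{proof}[Proof of the upper bound]
The set $\M(\N)$ is the image of an open cube under a polynomial map, so it is nonempty and semialgebraic. We use the fact that a nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ \cite[Proposition~2.8.13]{BCR98}.

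Let $\N'$ be obtained from $\N$ by deleting a hybrid edge. Take any parameters on $\N'$. Split the length of each edge into positive parts along the corresponding path of $\N$, keep the inheritance probabilities, and choose the other parameters of $\N$ arbitrarily. As the inheritance probability of the deleted edge tends to $0$, the CFs of $\N$ tend to those of $\N'$. Thus $\M(\N')\subseteq\overline{\M(\N)}$. If $\M(\N')$ is also disjoint from $\M(\N)$, then $\dim\M(\N')<\dim\M(\N)$. So the dimension increases strictly along a detectable chain, and it lies between $0$ and $2\binom n4$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\Omega$ be built as in Definition~\ref{def:nested}, but with the longer blocks
\[
\mathrm{block}(x,y,z)=z\,B\,y\,C,\qquad B=C=(z+1)(z+2)\cdots m .
\]
Let $\Omega^{(t)}$ consist of the first $t$ letters of $\Omega$, followed by one copy of each letter not yet used, in order of first occurrence in $\Omega$. Then $\N(\Omega^{(0)})$ is a tree. If the $t$th letter of $\Omega$ is a first occurrence, then $\Omega^{(t)}=\Omega^{(t-1)}$. Otherwise $\N(\Omega^{(t)})$ has one more hybridization, and deleting the hybrid edge that leaves $v_t$ gives $\N(\Omega^{(t-1)})$. The number of steps of the second kind is
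\[
2\binom m4+2\binom m3+3\binom m2+3m-5\ \ge\ 2\binom{m+1}{4}=2\binom{n-8}{4}.
\]

Suppose that the two networks of such a step have a common CF vector. In both weighted words, erase the letters that do not occur among the first $t$ letters of $\Omega$. Their measures become zero, so equivalence is preserved. Append the $t$th letter to the shorter word with weight zero. We now have two equivalent weightings of $\Omega_1\cdots\Omega_t$. All weights are positive, except that the last letter has weight zero in the second weighting.

Let this letter lie in $\mathrm{segment}(x)$. If it lies beyond the segment header, let $U$ be the part of the prefix after that header. If it lies in a block, let $\zeta$ and $\chi$ be the vectors of the $z$ and the $y$ of the block, when present, and cut $B$ and $C$ off at the end of the prefix. The table gives a quantity that agrees in each case.
\begin{center}
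\begin{tabular}{lll}
\toprule
Last letter & Quantity & Agrees by\\
\midrule
$e_i$ in the segment header & $P_{xe_i}$ & Lemma \ref{lem:moments}\\
$y$ in the header of $\mathrm{row}(x,y)$ & $P_{xy}$ & Lemma \ref{lem:moments}\\
$f_i$ in the header of $\mathrm{row}(x,y)$ & $R_{xyf_i}$ & Lemma \ref{lem:moments}\\
$z$ in $\mathrm{block}(x,y,z)$ & $R_{xyz}$ & Lemma \ref{lem:moments}\\
$w$ in the part $B$ of that block & $R_{yzw}(U)$ & Lemma \ref{lem:segment}\\
$y$ in that block & $\chi$ & Lemmas \ref{lem:segment} and \ref{lem:row}\\
$w$ in the part $C$ of that block & $\det(\zeta,\chi,M_w(C))$ & Lemmas \ref{lem:segment} and \ref{lem:row}\\
\bottomrule
\end{tabular}
\end{center}
The cases are exhaustive, because the letter $x$ of the header is a first occurrence. In the prefix, $x$ occurs once, the first $y$ after it opens $\mathrm{row}(x,y)$, and the first $z$ after that $y$ opens $\mathrm{block}(x,y,z)$. It follows that every term of the listed quantity involves the last letter. So the quantity vanishes for the second weighting. For the first weighting it is a single nonzero vector or a nonempty sum of positive determinants. This contradiction shows that the step is detectable.
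\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: the limit for finite identifiability}
\label{sec:proof4}

\begin{proof}
Comparing indegrees and outdegrees shows that $\N$ has $n+h-2$ tree nodes. At most two are children of the root, so $\theta=\theta(\N)$ has $D\ge 2h+n-4$ coordinates. Represent each length $t$ by $e^{-t}$, and let $\tau$ collect the remaining parameters. The CFs form a polynomial map $\Phi(\theta,\tau)$. Let $k\le2\binom n4$ be the largest rank of $\partial\Phi/\partial\theta$. This rank is attained on an open set whose complement lies in the zero set of a nonzero polynomial, and so has measure zero.

Fix a point of that open set and hold $\tau$ constant. By the constant rank theorem, the nearby values of $\theta$ with the same CFs form a manifold of dimension $D-k$. If $D>2\binom n4$, this manifold is infinite, and finite identifiability fails almost everywhere. Hence $2h+n-4\le2\binom n4$.
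\end{proof}

\subsection{Auxiliary lemmas}
\label{sec:aux}

Lemma~\ref{lem:cf} translates mainland networks into weighted words. Lemma~\ref{lem:moments} extracts ordered sums from the CFs, and Lemma~\ref{lem:erase} removes a letter once it is known. Lemma~\ref{lem:conic} records two consequences of \eqref{eq:det}. Lemmas~\ref{lem:segment} and~\ref{lem:row} isolate the last segment and the last block from everything that precedes them.

\begin{lemma}
\label{lem:cf}
Consider $\N(\omega)$ under A1--A2. Let $\log u_i$ be the length of the mainland from $v_0$ to $v_i$, and let $\rho=u_{L+1}$. Let $\pi_i$ be the probability that the lineage of the taxon $\omega_i$, traced back in time, enters the mainland at $v_i$. Then all $\pi_i>0$, all $\lambda_a=1$, and the weighted word determines $\theta(\N(\omega))$. For distinct taxa,
\[
CF_{ab|cd}-CF_{ac|bd}=K_{ab|cd}-K_{ac|bd}.
\]
\end{lemma}

\begin{proof}
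Let $a$ occur at $i_1<\dots<i_k$. Let $\gamma_j$ be the inheritance probability of the edge from $v_{i_j}$ to $g_j$, and put $\gamma_1=1$. Then $\pi_{i_j}=\gamma_j\prod_{l>j}(1-\gamma_l)$. These numbers are positive and sum to one, and $\gamma_j=\pi_{i_j}/(\pi_{i_1}+\dots+\pi_{i_j})$. The positions and the endpoint give the lengths of the mainland edges.

A lineage meets no other lineage on its island, and different lineages choose their entry points independently, with laws $\nu_a$. Assign position $1$ to $o,o'$ and position $\rho$ to $r,r'$. Condition on the positions of four taxa, and sort them as $s_1\le s_2<s_3\le s_4$. The four lineages then follow the coalescent on a species tree. Its unrooted form separates the first two taxa from the last two by an edge of length $t=\log(s_3/s_2)$. On a four-taxon species tree, wherever it is rooted, the matching quartet has probability $1-\frac23e^{-t}$ and each other quartet has probability $\frac13e^{-t}$ \cite{ADR11}. The function $\kappa$ equals $1-e^{-t}$ on the matching split and $0$ on the others. So each conditional CF is $\frac13e^{-t}+\kappa$. Subtract and integrate.
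\end{proof}

Let $\Delta(p,q,s)$ be the determinant \eqref{eq:det} if $p<q<s$, and $0$ otherwise. For distinct letters put
\[
T_{ab;cd}=\int\Delta(p\vee q,s,u)\,d\nu_a(p)\,d\nu_b(q)\,d\nu_c(s)\,d\nu_d(u).
\]

\begin{lemma}
\label{lem:moments}
For two equivalent weighted words, $\rho$ and all $M_a$, $P_{ab}$ and $R_{abc}$ agree. So do the pairwise differences of $T_{ab;cd}$, $T_{ac;bd}$ and $T_{bc;ad}$, for all distinct letters $a,b,c,d$.
\end{lemma}

\begin{proof}
The taxa $o,o',r,r'$ give the difference $1-1/\rho$, so $\rho$ agrees. Call a function of $k\le4$ real variables \emph{observable} if its integral against $\nu_{a_1}\otimes\dots\otimes\nu_{a_k}$ agrees for all distinct letters $a_1,\dots,a_k$. Linear combinations, permutations of the variables and products in disjoint sets of variables preserve observability. Constants are observable because the masses agree, so unused variables may be added. Distinct letters occupy distinct positions, so we may ignore ties between variables.

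\emph{One and two variables.} We list five splits and their integrands:
\[
\begin{array}{ccccc}
oo'|ar & oa|rr' & oo'|ab & ab|rr' & oa|br\\[3pt]
1-\dfrac1p\quad & 1-\dfrac p\rho\quad & 1-\dfrac1{p\wedge q}\quad & 1-\dfrac{p\vee q}{\rho}\quad & \varphi(p,q).
\end{array}
\]
In each case another split of the same four taxa has integrand zero. Hence $1/p$, $p$, $1/(p\wedge q)$, $p\vee q$ and $\varphi(p,q)$ are observable. So are
\[
\frac1{p\vee q}=\frac1p+\frac1q-\frac1{p\wedge q}\qquad\text{and}\qquad (q-p)_+=(p\vee q)-p .
\]
Thus $M_a$ agrees. So does $P_{ab}$, because
\[
\mathbf 1_{p<q}\;\sigma(p)\times\sigma(q)=\Big((q-p)_+,\ \ 1-\frac qp-\varphi(p,q)-\varphi(q,p),\ \ \frac1{p\wedge q}-\frac1q\Big).
\]

\emph{Three variables.} The splits $oa|bc$ and $ab|cr$ have integrands $\varphi(p,q\wedge s)$ and $\varphi(p\vee q,s)$. By equivalence,
\begin{equation}
\label{eq:perm}
\text{permuting $p,q,s$ changes each of $\varphi(p,q\wedge s)$ and $\varphi(p\vee q,s)$ by an observable function.}
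\end{equation}
We claim that
\begin{equation}
\label{eq:three}
\Delta(p,q,s)=I_1+I_2+I_3,
\end{equation}
where
\begin{align*}
I_1&=\varphi(s,p\wedge q)-\varphi(p,q\wedge s),\\
I_2&=\varphi(q\vee s,p)-\varphi(p\vee q,s),\\
I_3&=1-\frac{s}{p\vee q}+\varphi(p,s)-\varphi(s,p)-\varphi(s,q)-\varphi(q,p)+\frac{(s-q)_+}{p}.
\end{align*}
The values in the six possible orders are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Order & $I_1$ & $I_2$ & $I_3$\\
\midrule
$p<q<s$ & $p/q-1$ & $q/s-1$ & $2-s/q-p/s+(s-q)/p$\\
$p<s<q$ & $p/s-1$ & $0$ & $1-p/s$\\
$q<p<s$ & $0$ & $p/s-1$ & $1-p/s$\\
$q<s<p$ & $0$ & $1-s/p$ & $s/p-1$\\
$s<p<q$ & $1-s/p$ & $0$ & $s/p-1$\\
$s<q<p$ & $1-s/q$ & $1-q/p$ & $s/q+q/p-2$\\
\bottomrule
\end{tabular}
\end{center}
The first row sums to the determinant \eqref{eq:det} and the others sum to zero, which proves \eqref{eq:three}. Now $I_1$ and $I_2$ are observable by \eqref{eq:perm}, and $I_3$ is observable by the previous step. So $R_{abc}$ agrees.

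\emph{Four variables.} Put $Z=p\vee q\vee s$. Apply \eqref{eq:three} to the arguments $(p\vee q,s,u)$, and substitute
\begin{align*}
\varphi\big(u,(p\vee q)\wedge s\big)&=\varphi(u,p\vee q)+\varphi(u,s)-\varphi(u,Z),\\
\varphi(\alpha,p\vee q)&=\varphi(\alpha,p)+\varphi(\alpha,q)-\varphi(\alpha,p\wedge q)\qquad(\alpha=s\vee u\text{ and }\alpha=s).
\end{align*}
The result is
\begin{align*}
\Delta(p\vee q,s,u)={}&-\kappa(pq|su)+\varphi(s,p\wedge q)\\
&+\big[\varphi(s\vee u,p)+\varphi(s\vee u,q)+\varphi(p\vee q,u)\big]\\
&+\Big[1-\frac uZ-\varphi(Z,u)-\varphi(u,Z)\Big]
+\Big[\frac{(u-s)_+}{p\vee q}-\varphi(s,p)-\varphi(s,q)\Big].
\end{align*}
Each of these five terms is the sum of an observable function and a function symmetric in $p,q,s$. Indeed, the first two differ by observable functions from their averages over permutations of $p,q,s$, by equivalence and by \eqref{eq:perm} respectively. By \eqref{eq:perm}, the third differs by an observable function from $\varphi(p\vee s,u)+\varphi(q\vee s,u)+\varphi(p\vee q,u)$. The fourth is symmetric, and the fifth is observable. So permuting $p,q,s$ changes $\Delta(p\vee q,s,u)$ by an observable function. This is the last assertion of the lemma.
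\end{proof}

\begin{lemma}
\label{lem:erase}
Suppose that two equivalent weighted words end in the same letter $d$, with the same position $u$ and weight $\pi$. Then they remain equivalent when that last letter is erased.
\end{lemma}

\begin{proof}
The mass $\lambda_d$ drops by $\pi$ in both words. For three other taxa $a,b,c$, the three integrals $K$ on $\{a,b,c,d\}$ drop by $\pi$ times the integrals in which $\nu_d$ is replaced by $\delta_u$. We check that the differences of the latter integrals agree.

If none of $a,b,c$ is $r$ or $r'$, then $u$ is the largest of the four positions. Replacing it by $\rho$ leaves $\kappa$ unchanged, so we obtain the integrals of $\{a,b,c,r\}$.

If exactly one of them is $r$ or $r'$, say $c$, the only nonzero integrand is $1-(p\vee q)/u$, for the split $ab|cd$. Its integral is determined by $u$, $\rho$, the masses, and $K_{ab|rr'}=\int(1-(p\vee q)/\rho)\,d\nu_a\,d\nu_b$. The last quantity agrees because $K_{ar|br'}=0$.

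If $\{b,c\}=\{r,r'\}$, the only integral that can be nonzero is $\lambda_a(1-u/\rho)$, for the split $ad|bc$.
\end{proof}

\begin{lemma}
\label{lem:conic}
Call $\pi\sigma(u)$, with $\pi\ge0$, a vector at position $u$.
\begin{itemize}
\item[(a)] Let $\xi_1,\xi_2,\xi_3$ and $\xi_1',\xi_2',\xi_3'$ be two triples of vectors, each at increasing positions, with all $\xi_i\ne0$. Suppose that $\xi_1\times\xi_j=\xi_1'\times\xi_j'$ for $j=2,3$, and that the triples have the same determinant. Then the triples are equal.
\item[(b)] Let $\xi\neq0$ be a vector at position $u$, and let $\zeta,\zeta'$ be vectors at positions greater than $u$. If $\zeta-\zeta'\in\mathbb R\xi$, then $\zeta=\zeta'$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:det}, the values of $\sigma$ at up to three distinct positions are linearly independent. This gives (b), whether or not $\zeta$ and $\zeta'$ have the same position.

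In (a), the common determinant is positive, so all $\xi_i'\ne0$. For $j=2,3$, the pairs $\xi_1,\xi_j$ and $\xi_1',\xi_j'$ span the same plane, which contains $\sigma(u)$ for only two values of $u$. So the triples have the same positions. Their weights then have the same products $\pi_1\pi_2$, $\pi_1\pi_3$ and $\pi_1\pi_2\pi_3$, and are therefore equal.
\end{proof}

In the last two lemmas, the factors denoted by capital letters may differ between the two words.

\begin{lemma}
\label{lem:segment}
Suppose that two equivalent weighted words both have the form $V\,x\,e_1e_2e_3\,U$, where $x$ occurs only once and $U$ contains no $e_i$. Suppose that the four displayed letters have positive weights in the first word. Then their vectors agree, and all $M_a(U)$, $P_{ab}(U)$ and $R_{abc}(U)$ agree.
\end{lemma}

\begin{proof}
Let $\xi,\eta_1,\eta_2,\eta_3$ be the four vectors. We have $P_{xe_i}=\xi\times\eta_i$, and $R_{xe_ie_j}=\det(\xi,\eta_i,\eta_j)$ for $i<j$. By Lemmas~\ref{lem:moments} and~\ref{lem:conic}(a), the four vectors agree. Let $\pi>0$ be the weight of $x$, and put $W=e_1e_2e_3\,U$.

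Let $b,c,d$ be distinct letters other than $x$. Separating the occurrences of $b$ before and after $x$ gives
\begin{equation}
\label{eq:T1}
T_{xb;cd}=\lambda_b(V)\,R_{xcd}+\pi\,R_{bcd}(W).
\end{equation}
Also, since $P_{xd}=\xi\times M_d(W)$,
\begin{equation}
\label{eq:T2}
T_{bc;xd}=Q_{bc}\cdot P_{xd},\qquad Q_{bc}=\sum\pi_i\pi_j\,\sigma(u_i\vee u_j),
\end{equation}
where the sum is over the occurrences $i$ of $b$ and $j$ of $c$ in $V$.

Call a letter \emph{ordinary} if it is none of $x,e_1,e_2,e_3$, and let $c$ be ordinary. After $x$, no $e_i$ follows a $c$, so $T_{xb;ce_i}=0$ by \eqref{eq:T1}. Lemma~\ref{lem:moments} then shows that
\begin{equation}
\label{eq:known}
T_{xc;be_i}\ \text{ and }\ T_{bc;xe_i}\ \text{ agree whenever } b\notin\{x,c,e_i\}.
\end{equation}

First, \eqref{eq:T1} gives $T_{xc;e_1e_2}=\lambda_c(V)\det(\xi,\eta_1,\eta_2)$. So $\lambda_c(V)$ agrees for every ordinary $c$. The mass $\lambda_{e_j}(V)$ agrees too, since it is $\lambda_{e_j}$ minus the weight of $\eta_j$.

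Next, fix $b\notin\{x,c\}$. There are at least two indices $i$ with $e_i\ne b$. For these, $Q_{bc}\cdot(\xi\times\eta_i)$ agrees by \eqref{eq:T2} and \eqref{eq:known}. Any two of the vectors $\xi\times\eta_i$ span the plane orthogonal to $\xi$. The vector $P_{xd}$ lies in that plane and agrees. So $T_{bc;xd}$ agrees for every $d\notin\{x,b,c\}$. By Lemma~\ref{lem:moments}, $T_{xb;cd}$ agrees, and by \eqref{eq:T1} so does $R_{bcd}(W)$.

For ordinary $b,c,d$ this last quantity is $R_{bcd}(U)$. For $b=e_j$ and ordinary $c,d$ it is $\eta_j\cdot P_{cd}(U)$. Since $\eta_1,\eta_2,\eta_3$ is a basis, $P_{cd}(U)$ agrees. Finally, the numbers $R_{xe_ic}=\det(\xi,\eta_i,M_c(U))$ determine $M_c(U)$ modulo $\mathbb R\xi$. The middle coordinate of $M_c(U)$ is $\lambda_c-\lambda_c(V)$, which agrees, and that of $\xi$ is $\pi\ne0$. So $M_c(U)$ agrees. Sums over $U$ that involve a letter that is not ordinary are zero.
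\end{proof}

\begin{lemma}
\label{lem:row}
Suppose that two weighted words have factors $U$ for which all $M_a(U)$, $P_{ab}(U)$ and $R_{abc}(U)$ agree. Let $y,z,f_1,f_2$ be distinct letters. Suppose that in both words $U=V_0\,y\,f_1f_2\,W$, where $V_0$ contains no $y$ and $W$ contains no $f_i$, and that the three displayed letters have positive weights in the first word.
\begin{itemize}
\item[(a)] The vectors of these three letters agree.
\item[(b)] Suppose also that $W=W_0\,z\,B\,y\,C$ in both words, where $z$ occurs only once in $W$ and neither $B$ nor $C$ contains $y$. Let $\zeta$ and $\chi$ be the vectors of the $z$ and the $y$ displayed here, and suppose that $\zeta\ne0$ in the first word. Then $\zeta$, $\chi$ and $\mu=M_y(U)-\chi$ agree. For every letter $w\notin\{y,z\}$, so do
\[
\det\big(\mu,\zeta,M_w(B)+M_w(C)\big)\quad\text{and}\quad\det\big(\zeta,\chi,M_w(C)\big).
\]
\end{itemize}
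\end{lemma}

\begin{proof}
Let $\xi,\eta_1,\eta_2$ be the vectors of the displayed $y\,f_1f_2$. In $U$, the only $y$ that precedes an $f_i$ is this one, and the only $f_i$ that follows it is the displayed one. Hence $P_{yf_i}(U)=\xi\times\eta_i$ and $R_{yf_1f_2}(U)=\det(\xi,\eta_1,\eta_2)$. Lemma~\ref{lem:conic}(a) gives (a).

For (b), the numbers $R_{yf_iz}(U)=\det(\xi,\eta_i,\zeta)$, $i=1,2$, determine $\zeta$ modulo $\mathbb R\xi$. By Lemma~\ref{lem:conic}(b), $\zeta$ agrees. So does $M_z(V_0)=M_z(U)-\zeta$. Every $y$ in $U$ comes after $V_0$, and only the last one comes after the displayed $z$. Therefore
\[
P_{zy}(U)=M_z(V_0)\times M_y(U)+\zeta\times\chi .
\]
So $\zeta\times\chi$ agrees, and this determines $\chi$ modulo $\mathbb R\zeta$. By Lemma~\ref{lem:conic}(b), $\chi$ agrees, and hence so does $\mu$. The two determinants agree because
\begin{align*}
R_{yzw}(U)&=\det\big(\mu,\zeta,M_w(B)+M_w(C)\big),\\
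R_{zyw}(U)&=M_z(V_0)\cdot P_{yw}(U)+\det\big(\zeta,\chi,M_w(C)\big).\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AABR25}
E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes.
\newblock Beyond level-1: identifiability of a class of galled tree-child networks.
\newblock arXiv:2504.21116, 2025.

\bibitem{ABGR24}
E.~S. Allman, H.~Ba\~nos, M.~Garrote-L\'opez, and J.~A. Rhodes.
\newblock Identifiability of level-1 species networks from gene tree quartets.
\newblock arXiv:2401.06290, 2024.

\bibitem{ADR11}
E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes.
\newblock Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent.
\newblock {\em Journal of Mathematical Biology}, 62(6):833--862, 2011.

\bibitem{Banos19}
H.~Ba\~nos.
\newblock Identifying species network features from gene tree quartets under the coalescent model.
\newblock {\em Bulletin of Mathematical Biology}, 81(2):494--534, 2019.

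\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{Brits26}
J.~Brits, N.~Holtgrefe, L.~van Iersel, and S.~Martin.
\newblock On tree-network distinguishability and full identifiability of phylogenetic networks.
\newblock arXiv:2607.12919, 2026.

\bibitem{Chen57}
K.-T. Chen.
\newblock Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula.
\newblock {\em Annals of Mathematics}, 65:163--178, 1957.

\bibitem{Cummings26}
J.~Cummings, M.~Curiel, B.~Currie, B.~Kagy, U.~Ranasinghe, and J.~A. Rhodes.
\newblock Identifiability of phylogenetic networks and quintet concordance factors.
\newblock arXiv:2608.03544, 2026.

\bibitem{MT17}
T.~Masopust and M.~Thomazo.
\newblock On Boolean combinations forming piecewise testable languages.
\newblock {\em Theoretical Computer Science}, 682:165--179, 2017.

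\bibitem{PS15}
F.~Pardi and C.~Scornavacca.
\newblock Reconstructible phylogenetic networks: do not distinguish the indistinguishable.
\newblock {\em PLOS Computational Biology}, 11(4):e1004135, 2015.

\bibitem{RBXA}
J.~A. Rhodes, H.~Ba\~nos, J.~Xu, and C.~An\'e.
\newblock Identifying circular orders for blobs in phylogenetic networks.
\newblock arXiv:2402.11693, 2024.

\bibitem{SL26}
C.~Sol\'is-Lemus.
\newblock Evolving view on phylogenetic networks.
\newblock arXiv:2611.04149, 2026.

\bibitem{SA16}
C.~Sol\'is-Lemus and C.~An\'e.
\newblock Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting.
\newblock {\em PLOS Genetics}, 12(3):e1005896, 2016.

\bibitem{SCA20}
C.~Sol\'is-Lemus, A.~Coen, and C.~An\'e.
\newblock On the identifiability of phylogenetic networks under a pseudolikelihood model.
\newblock arXiv:2010.01758, 2020.

\bibitem{YDN12}
Y.~Yu, J.~H. Degnan, and L.~Nakhleh.
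\newblock The probability of a gene tree topology within a phylogenetic network with applications to hybridization detection.
\newblock {\em PLOS Genetics}, 8(4):e1002660, 2012.

\end{thebibliography}

\end{document}
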